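# Maximizing Regenerative Energy at One Station: Complexity and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A braking train can power an accelerating train if the timetable lets the two phases overlap. Roth, Jäger, Lindner, and Schöbel studied the resulting periodic timetabling problem PESP-Energy for $n$ lines at one station, with bounded waiting times and all energy transfers allowed. They gave an algorithm with additive error $t^*$, the smaller of the largest acceleration time and the largest braking time, and left the complexity open. We prove that the problem is strongly NP-hard, and we compute a $(1-\varepsilon)$-approximation in time $O(n\log n+\varepsilon^{-1}2^{1/(2\varepsilon)})$. Under Gap-ETH, the exponent cannot be lowered to $o(1/\varepsilon)$. We also reduce the additive error to $(1/2+\varepsilon)t^*$ in polynomial time and show that error $t^*/2000$ is NP-hard to attain. All results rest on an exact reformulation as a forest problem.

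## 1 Introduction

Electric trains return energy to the power supply when they brake. This energy is most useful when another train accelerates nearby at the same moment, so the amount that is reused depends on the timetable.

Roth, Jäger, Lindner, and Schöbel [RJLS26] model this by matching departures with arrivals and maximizing the total overlap of the matched phases. They classify eight variants of periodic timetabling at a single station and settle seven of them. In the remaining one, their case (F), the objective is the overlap, every departure may be matched with every arrival, and the waiting times have arbitrary bounds. This case is the subject of the present paper.

**Our contribution.**

1. We prove an exact formula for the maximum overlap in terms of forests in an auxiliary graph, the *gap graph*.
2. We derive an approximation scheme that runs in time $O(n\log n)$ for every fixed accuracy, and we enlarge two polynomial cases of [RJLS26].
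3. We halve the additive performance guarantee of [RJLS26], up to an arbitrarily small term.
4. We prove that case (F) is strongly NP-hard. The same reduction shows that the additive error and the exponent of the scheme are optimal up to constant factors, assuming P ≠ NP and Gap-ETH, respectively.

**Structure of the paper.** Section 2 discusses earlier work, Section 3 defines the problem, and Section 4 states the results. The gap graph is introduced in Section 5. Sections 6 and 7 contain the algorithms and Section 8 the lower bounds. Section 9 lists open questions.

## 2 Literature

The Periodic Event Scheduling Problem (PESP) is due to Serafini and Ukovich [SU89]. Ramos et al. [RPFC08] optimized brake-traction overlaps, and Wang et al. [WBGC22] did so by adjusting a periodic timetable. The closest work is that of Jäger, Roth, and Schöbel [JRS24] and its extension [RJLS26]. From there we take the model, the greedy matching, and the optimal timetable for a fixed matching. To our knowledge, their Hamiltonian path algorithm is the best one known for case (F).

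Merging the cycles of a sorted matching by neighboring interchanges is the method of Gilmore and Gomory [GG64]. For the weights used here, see van Dal, van der Veen, and Sierksma [DVS93]. These works ask for a single cycle, which leads to a spanning tree problem. We allow any number of cycles, each with a penalty that depends on its length modulo the period. The resulting forest problem resembles point-to-point connection problems with node charges [HKKN11].

Our hardness proof encodes the standard reduction from Vertex Cover to Steiner Tree, cf. [BP89]. Steiner trees play a similar role in the work of Frederickson and Guan [FG93] on the stacker crane problem on trees. Section 7 uses two established techniques: contracting a cheap edge set to simplify a graph, as in Klein [Kle08], and trimming the states of a dynamic program [IK75, Woe00]. The cactus structure of 2-edge-cuts in Eulerian graphs is also known, see, e.g., [Le16, Lemma 3.1].

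## 3 Problem Description

### 3.1 Complete One-Station Networks

We are given a period $T$ and lines $\ell\in[n]$, each with one arrival and one departure event. Line $\ell$ has a braking time $t^{\rm br}_\ell>0$, an acceleration time $t^{\rm ac}_\ell>0$, and waiting bounds with $0\le l_\ell<T$ and $0\le u_\ell-l_\ell<T$. All data are integers, and $t^{\rm ac}_\ell+t^{\rm br}_{\ell'}<T$ for all $\ell,\ell'$. The *phase time* of an arrival is its braking time, and that of a departure is its acceleration time.

A *timetable* $\pi$ assigns a time in $\{0,\dots,T-1\}$ to each event. It is feasible if, for each line $\ell$, departure time minus arrival time is congruent modulo $T$ to a number in $[l_\ell,u_\ell]$.

A *waiting arc* leads from the arrival to the departure of each line. An *energy arc* $a=ji$ leads from every departure $j$ to every arrival $i$, including that of the same line. Let $t_a^{\min}\le t_a^{\max}$ be the phase times of its ends. Its *weight* is $\rho_a:=t_a^{\min}$, its tension is $x_a:=(\pi_i-\pi_j)\bmod T$, and its *overlap* is
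$$o_a:=\max\{0,\ \min\{x_a,\ t_a^{\min},\ t_a^{\min}+t_a^{\max}-x_a\}\}.$$

PESP-Energy asks for a feasible timetable and a matching $M$ of energy arcs maximizing $\sum_{a\in M}o_a$. We denote the optimal value by OPT and set
$$t^*:=\min\{\max_\ell t^{\rm ac}_\ell,\ \max_\ell t^{\rm br}_\ell\}.$$
Running times count arithmetic operations.

### 3.2 The Timetable for a Given Matching

Together with the waiting arcs, a matching forms disjoint directed paths and cycles. For such a cycle $C$, let
$$L_C:=\sum_{\ell\in C}l_\ell+\sum_{a\in C\cap M}t_a^{\min},\qquad U_C:=\sum_{\ell\in C}u_\ell+\sum_{a\in C\cap M}t_a^{\max},\qquad \delta_C:=d([L_C,U_C],T\mathbb Z),$$
where $d$ denotes the distance between two sets of reals. Let $\rho(C)$ be the total weight and $\vartheta_C$ the smallest weight of its energy arcs.

**Lemma 3.1** ([RJLS26, Theorem 6.3]). *The maximum overlap on a path is its weight. On a cycle $C$, it is $\rho(C)-\min\{\vartheta_C,\delta_C\}$. An optimal timetable for a given matching can be found in linear time.*

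*Proof.* Since $t_a^{\min}+t_a^{\max}<T$, we have $o_a=\rho_a-\min\{\rho_a,d_a\}$ with $d_a:=d([t_a^{\min},t_a^{\max}],x_a+T\mathbb Z)$. On a path, the tensions can be chosen independently. On a cycle, the only additional condition is that they sum to a multiple of $T$. Hence $\sum_a d_a\ge\delta_C$, and at least $\min\{\vartheta_C,\delta_C\}$ is lost. To attain this, choose integers in the intervals $[l_\ell,u_\ell]$ and $[t_a^{\min},t_a^{\max}]$ whose sum is closest to $T\mathbb Z$, and correct the sum on an arc of weight $\vartheta_C$. ∎

## 4 Complexity Overview

**Theorem 4.1.** *The following holds for PESP-Energy on complete one-station networks with arbitrary waiting bounds.*

- (a) *For every $\varepsilon>0$, overlap at least $(1-\varepsilon)\mathrm{OPT}$ can be attained in time $O(n\log n+\varepsilon^{-1}2^{1/(2\varepsilon)})$.*
- (b) *For every fixed $\varepsilon>0$, overlap at least $\mathrm{OPT}-(1/2+\varepsilon)t^*$ can be attained in polynomial time.*
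- (c) *The problem is strongly NP-hard. Even attaining overlap at least $\mathrm{OPT}-t^*/2000$ is NP-hard.*
- (d) *Unless Gap-ETH fails, no approximation scheme runs in time $2^{o(1/\varepsilon)}$ times a polynomial in the input size.*

The four parts are proved in Theorems 6.1, 7.1, 8.2, and 8.3. The table compares our results with the previous ones. Here $\kappa$ is the smaller of the number of distinct acceleration times and the number of distinct braking times.

| | [RJLS26] | This paper |
|---|---|---|
| complexity | open | strongly NP-hard |
| relative error | no guarantee | any $\varepsilon>0$ |
| additive error | $t^*$ (Theorem 6.13) | $(1/2+\varepsilon)t^*$ |
| polynomial: few distinct times | $\kappa=1$ | $\kappa=O(\log n)$ |
| polynomial: related times | $t^{\rm ac}=t^{\rm br}$ | $t^{\rm ac},t^{\rm br}$ similarly ordered |

*Remark.* Neither (a) nor (b) can be obtained from Hamiltonian paths or cycles. Take two lines with $t_1^{\rm ac}=t_1^{\rm br}=1$ and $t_2^{\rm ac}=t_2^{\rm br}=t^*$, period $T=2t^*+1$, and fixed waiting times $T-1$ and $T-t^*$. Matching each line with itself gives overlap $t^*+1$, whereas a Hamiltonian cycle has weight $2$.

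## 5 PESP-Energy as a Forest Problem

### 5.1 The Loss of an Edge Set

**Definition 5.1** (Loss). A *labeled graph* is an undirected multigraph $H$ with integer edge lengths $g_e\ge0$ and an interval $[L_v,U_v]$ with integer endpoints at each node $v$. For a node set $K$, let $L(K)$ and $U(K)$ be the sums of the endpoints, and let $\delta(K):=d([L(K),U(K)],T\mathbb Z)$. The *loss* of an edge set $F$ is
$$\lambda_H(F):=\sum_K\max\{g(F_K),\ \delta(K)\}.$$
Here $K$ ranges over the components of $(V(H),F)$, including isolated nodes, and $F_K$ is the edge set of $K$. We call the summand the *cost* of $K$ and write $\lambda^*(H)$ for the minimum loss.

The minimum is attained by a forest. When an edge set $X$ is contracted, the intervals of merged nodes are added. The result is denoted by $H/X$.

**Lemma 5.2.** *We have $\lambda^*(H/X)\le\lambda^*(H)$, and $\lambda_H(X\cup Y)\le\lambda_{H/X}(Y)+g(X)$ for every edge set $Y$ of $H/X$.*

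*Proof.* The function $\delta$ is subadditive on disjoint sets. The components of $F\setminus X$ in $H/X$ are unions of components of $F$ in $H$, so $\lambda_{H/X}(F\setminus X)\le\lambda_H(F)$. In the second inequality, the components on both sides correspond to each other, and their lengths differ by $g(X)$ in total. ∎

### 5.2 The Gap Graph

We add a dummy line whose phase times are zero. Sort the departures, and separately the arrivals, by phase time. This assigns *ranks* $0,\dots,n$, where the dummy events have rank $0$. The *greedy matching* joins the two events of each rank $i$. Let $\rho_i\le\mu_i$ be their phase times. Both sequences are nondecreasing, and $\rho_n=t^*$. The greedy matching has weight $W:=\sum_i\rho_i$.

**Definition 5.3** (Gap Graph). The nodes of the *gap graph* $H$ are the cycles of the greedy matching. The cycle of the dummy line is the *root* $r$ and has the label $[0,T]$. Every other cycle $C$ has the label $[L_C,U_C]$. For $i\in[n]$, edge $i$ joins the cycles containing the ranks $i-1$ and $i$, and it has length
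$$g_i:=\max\{0,\ \rho_i-\mu_{i-1}\}.$$

The edges $1,\dots,n$ form an Euler trail starting at $r$, and $\delta(K)=0$ whenever $r\in K$. Since $g_i\le\rho_i-\rho_{i-1}$,
$$g_1+\dots+g_i\le\rho_i\quad\text{for all }i,\qquad\text{and so}\qquad\Lambda:=g([n])\le t^*.\tag{1}$$

For a node set $K$, let $W(K)$ be the sum of $\rho_i$ over its ranks. Suppose that $r\notin K$ and that the events of $K$ are perfectly matched among themselves with weight $W(K)-D$. The sum of $t_a^{\min}+t_a^{\max}$ is the same for all such matchings. Therefore the resulting cycles $C$ satisfy
$$\sum_C L_C=L(K)-D,\qquad\sum_C U_C=U(K)+D.\tag{2}$$

**Theorem 5.4.** *For the gap graph $H$, we have $\mathrm{OPT}=W-\lambda^*(H)$.*

The theorem follows from the next two lemmas. The first uses the interchanges of [GG64].

**Lemma 5.5.** *Given $F\subseteq[n]$, a solution with overlap at least $W-\lambda_H(F)$ can be constructed in time $O(n\log n)$.*

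*Proof.* Let $z_i$ be an event of rank $i$ with phase time $\mu_i$. Start from the greedy matching and process the edges $i\in F$ in increasing order. If $z_{i-1}$ and $z_i$ lie on different cycles, exchange the heads of the energy arcs at these two events. This merges the two cycles. With a union-find structure, the procedure takes time $O(n\log n)$.

Before edge $i$ is processed, the greedy arcs of rank at least $i$ are untouched. Hence the arc at $z_{i-1}$ has both ends at ranks below $i$. Let $p,q$ be its acceleration and braking times, and let $p',q'$ be those of the arc at $z_i$. Then $p\le p'$, $q\le q'$, $\max\{p,q\}=\mu_{i-1}$, and $\min\{p',q'\}=\rho_i$. The exchange lowers the weight by
$$\min\{p,q\}+\min\{p',q'\}-\min\{p,q'\}-\min\{p',q\}=\operatorname{length}([p,p']\cap[q,q'])=g_i.$$
At the end, each component $K$ of $F$ has become one cycle $C$ of weight $W(K)-D$, where $0\le D\le g(F_K)$.

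If $r\in K$, we remove the dummy line. This leaves a possibly empty path with overlap $W(K)-D$. If $r\notin K$, then (2) gives $\delta_C=\max\{0,\delta(K)-D\}$, and Lemma 3.1 provides overlap at least
$$W(K)-D-\delta_C=W(K)-\max\{D,\delta(K)\}.$$
In both cases, we lose at most the cost of $K$. ∎

**Lemma 5.6.** *Given a solution with overlap $o$, a set $F\subseteq[n]$ with $\lambda_H(F)\le W-o$ can be constructed in polynomial time.*

*Proof.* Extend the matching to a perfect matching of the non-dummy events. From each cycle with $\vartheta_C<\delta_C$, delete an arc of weight $\vartheta_C$. Call the remaining matching $M$. By Lemma 3.1,
$$o\le\rho(M)-\sum_{C\text{ cycle of }M}\delta_C.\tag{3}$$

Let $F$ consist of all $i\in[n]$ such that $M$ does *not* match the events of ranks $i,\dots,n$ perfectly among themselves. Cut the sequence $0,\dots,n$ in front of every $i\in[n]\setminus F$, and call the parts *runs*. Each run that does not contain $0$ is perfectly matched within itself. Consequently, no arc of $M$ joins two runs.

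Let $Q$ be a run and $M_Q$ the set of arcs of $M$ in it. We claim that
$$\rho(M_Q)\le\sum_{i\in Q}\rho_i-g(F\cap Q).\tag{4}$$
For an integer $s\ge1$, let $N_s:=|\{i\in Q:\rho_i\ge s\}|$. By the sorting, $N_s$ is the smaller of the numbers of departures and of arrivals in $Q$ with phase time at least $s$. So at most $N_s$ arcs of $M_Q$ have weight at least $s$.

Now suppose that $\mu_{i-1}<s\le\rho_i$ for some $i\in F\cap Q$. The events of $Q$ with phase time at least $s$ are then exactly those of rank at least $i$. If there were $N_s$ arcs of weight at least $s$, they would match these events perfectly. All later runs are perfectly matched as well, which contradicts $i\in F$. Hence there are at most $N_s-1$ such arcs. Each $i\in F\cap Q$ gives $g_i$ such values of $s$, and different $i$ give different values. Summing over $s$ proves (4).

Let $K$ be a component of $F$. Its events form a union of runs and also a union of lines, so they form a union of paths and cycles of $M$. By (4), these have weight $W(K)-D$ with $D\ge g(F_K)$. If $r\notin K$, the events are perfectly matched, and (2) yields
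$$\sum_{C\text{ in }K}\delta_C\ \ge\ d([L(K)-D,\,U(K)+D],\,T\mathbb Z)\ \ge\ \delta(K)-D.$$
If $r\in K$, then $\delta(K)=0$. In either case, $K$ contributes at most $W(K)-\max\{g(F_K),\delta(K)\}$ to the right-hand side of (3). ∎

## 6 An Approximation Scheme and Polynomial Cases

### 6.1 Enumerating the Longest Gaps

**Theorem 6.1.** *For every integer $k\ge1$, a solution with overlap at least $(1-\frac1{2k})\mathrm{OPT}$ can be computed in time $O(n\log n+k2^k)$.*

*Proof.* Let $Z$ consist of $\min\{k,n\}$ longest edges of the gap graph $H$, and let $X:=[n]\setminus Z$. The graph $H/X$ is connected and has at most $k$ edges. Enumeration finds a set $Y\subseteq Z$ of minimum loss in $H/X$ in time $O(k2^k)$. Apply Lemma 5.5 to $X\cup Y$, and let $o$ be the resulting overlap. Lemma 5.2, Theorem 5.4, and $\lambda_{H/X}(Z)=g(Z)$ give
$$o\ge\mathrm{OPT}-g(X)\qquad\text{and}\qquad o\ge W-\Lambda.\tag{5}$$

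Let $\gamma_1\ge\dots\ge\gamma_n$ be the sorted edge lengths, and let $\gamma_{n+1}:=0$. By (1) and the rearrangement inequality,
$$W-\Lambda\ \ge\ \sum_{i=1}^n(n-i)g_i\ \ge\ \sum_{j=1}^n(j-1)\gamma_j\ =\ \sum_{m=1}^n\binom m2(\gamma_m-\gamma_{m+1}).$$
On the other hand, $g(X)=\sum_{m=1}^n\max\{0,m-k\}(\gamma_m-\gamma_{m+1})$. Every integer $m\ge1$ satisfies
$$\binom m2-(2k-1)(m-k)=\tfrac12(m-2k)(m-2k+1)\ge0.$$
Hence $o\ge(2k-1)g(X)$, and so $\mathrm{OPT}\le o+g(X)\le\frac{2k}{2k-1}\,o$. ∎

Choosing $k=\lceil1/(2\varepsilon)\rceil$ proves Theorem 4.1(a). For example, testing $1024$ edge sets guarantees $95\,\%$ of the optimum for any number of lines.

### 6.2 Special Case: Few Distinct Acceleration or Braking Times

**Corollary 6.2.** *An optimal solution can be found in time $O(n\log n+\kappa2^\kappa)$. In particular, time $O(n\log n)$ suffices for every fixed period $T$.*

*Proof.* If $g_i>0$, both sorted sequences increase strictly from rank $i-1$ to rank $i$. So at most $\kappa$ edges have positive length, and $k=\kappa$ gives $g(X)=0$ in (5). Finally, $\kappa\le t^*<T/2$. ∎

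### 6.3 Special Case: Similarly Ordered Times

**Corollary 6.3.** *If the lines can be numbered so that both $t^{\rm ac}$ and $t^{\rm br}$ are nondecreasing, an optimal solution can be found in time $O(n^2)$.*

*Proof.* Use this numbering for the ranks. The gap graph is then the path $0,1,\dots,n$, and edge sets correspond to partitions into intervals. With prefix sums, the cost of an interval is computed in constant time. A cheapest partition is found by dynamic programming over the last interval. ∎

## 7 Halving the Additive Error

**Theorem 7.1.** *For every fixed integer $k\ge1$, a solution with overlap at least $\mathrm{OPT}-(\frac12+\frac3k)t^*$ can be computed in polynomial time.*

We contract edges of total length at most $\Lambda/2$ to obtain a cactus, and then minimize the loss on the cactus approximately. A *cactus* is a multigraph in which each edge lies on at most one cycle. Loops and pairs of parallel edges count as cycles.

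### 7.1 Contraction to a Cactus

We use the theorem of Nash-Williams and Tutte [NW61, Tut61] that every 4-edge-connected multigraph has two edge-disjoint spanning trees. They can be found in polynomial time [RT85].

**Lemma 7.2.** *In a connected multigraph $G$ with even degrees, one can find in polynomial time disjoint edge sets $X_1,X_2$ such that $G/X_1$ and $G/X_2$ are cacti.*

*Proof.* We use induction on the number of nodes. For one node, take empty sets. If $G$ is 4-edge-connected, take two edge-disjoint spanning trees. Otherwise, since all cuts are even, there is a cut $\{e,f\}$. Take the sets for $G/f$. If one of them contains $e$, add $f$ to it.

If $e\in X_i$, then $G/X_i$ is the cactus given by induction. If $e\notin X_i$, then $\{e,f\}$ is a cut of $G/X_i$. Each cycle of $G/X_i$ either contains both $e$ and $f$ or stays on one side of this cut. So contracting $f$ maps distinct cycles to distinct cycles, and two cycles with a common edge keep a common edge. As $(G/X_i)/f$ is a cactus, so is $G/X_i$. ∎

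**Lemma 7.3.** *For the gap graph $H$, one can find in polynomial time a set $X$ with $g(X)\le\Lambda/2$ and a loopless labeled cactus $H'$ with the following property. The edges of $H'$ are the non-loop edges of $H/X$, and each set of them has the same loss in both graphs.*

*Proof.* Close the Euler trail of $H$ by an edge $e_0$ of length zero, which is incident to $r$. Apply Lemma 7.2 to $H+e_0$. Let $X_i$ be the set of smaller length, and put $X:=X_i\setminus\{e_0\}$.

Let $r'$ be the node of $H/X$ that contains $r$. The graph $H/X-r'$ is isomorphic to a subgraph of $(H+e_0)/X_i$, so it is a cactus. Obtain $H'$ from $H/X$ by deleting all loops and replacing $r'$ with a separate leaf, labeled $[0,T]$, for each incident edge. Then $H'$ is a cactus. The cost of a component that contains $r'$ or one of these leaves is its length. Hence the loss is preserved. ∎

### 7.2 A Dynamic Program on Cacti

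**Proposition 7.4.** *Let $k\ge1$ be fixed. For a loopless labeled cactus $G$ of total length at most $\Lambda$, an edge set with loss at most $(1+\frac1k)(\lambda^*(G)+\frac\Lambda k)$ can be found in polynomial time.*

Since $T$ may be exponentially large, we cannot tabulate all interval sums. We instead record approximately how much slack the finished components have. Rounding may leave the current component short of slack. We repair this by connecting it to a finished component that has enough.

We may treat the connected components of $G$ separately, so let $G$ be connected with $N$ nodes. Shifting intervals by multiples of $T$ and truncating longer ones to length $T$ does not change $\delta$. We may thus assume $0\le L_v\le U_v<2T$. Set $\eta:=1/(4kN)$.

**Branches and layouts.** Fix a base node. Deleting an edge $e$ from a spanning tree of $G$ cuts off a node set $B$ from the base. We call $B$, together with its *entering edge* $e$, a *branch*. Its *top* is the end of $e$ in $B$. Its *depth* is $g_e$ plus the largest distance from the top within $G[B]$.

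If $e$ is a bridge, it determines $B$. Otherwise the tree omits one edge $f$ of the cycle through $e$, and the cut $\{e,f\}$ determines $B$. So there are $O(N^2)$ branches. We also regard $V(G)$ as a branch, with the base as its top and an entering edge of length zero.

A *layout* of $B$ is obtained by choosing a spanning tree of $G[B]$ and a subtree $K$ containing the top. We call $K$ the *core* and write $g(K)$ for its length. The subtrees hanging from $K$ define smaller branches, called the *holes*.

**Reserves.** A *piece* is a connected subgraph $K$ with a *budget* $s\ge g(K)$ and a *target* $j\in\mathbb Z$. Its *reserves* are
$$R^+:=U(K)+s-jT,\qquad R^-:=jT-L(K)+s.$$
Their sum is nonnegative. If both are nonnegative, then $K$ has cost at most $s$. When node-disjoint pieces are joined by edges of total length at most $h$, we add the targets, and we add the budgets and $h$. Each reserve of the union is then at least the sum of the corresponding reserves.

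The algorithm stores an edge set $F_B$ of $G[B]$ for each branch $B$. We view each component $K$ of $F_B$ as a piece. Its budget is its cost, and its target $j\in[0,2|K|]$ is chosen so that $jT$ is nearest to $[L(K),U(K)]$. Both reserves are then nonnegative. Let $\lambda_B$, $J_B$, and $R_B^\pm$ be the sums of the budgets, targets, and reserves. Thus $\lambda_B$ is the loss of $F_B$ in $G[B]$, and
$$U(B)=R_B^+-\lambda_B+J_BT,\qquad -L(B)=R_B^--\lambda_B-J_BT.\tag{6}$$

**Profiles.** A *guess* $(\mathcal G,h)$ consists of a set $\mathcal G$ of at most $k$ branches and a number $h$ that is zero or the depth of a branch. A layout is *admissible* if all its holes outside $\mathcal G$ have depth at most $h$. The *profile* of a layout with core $K$ and set of holes $\mathcal B$ consists of six nonnegative integers:
$$g(K),\qquad\Sigma:=\sum_{B'\in\mathcal B}\lambda_{B'},\qquad J:=\sum_{B'\in\mathcal B}J_{B'},\qquad|\mathcal B\cap\mathcal G|,\qquad P^\pm:=\sum_{B'\in\mathcal B\setminus\mathcal G}R_{B'}^\pm.$$
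Two profiles are *$\beta$-close* if each entry of either one is at most $\beta$ times the corresponding entry of the other.

**Lemma 7.5.** *Let a branch $B$, a guess, and the sets $F_{B'}$ of all smaller branches be given. In polynomial time, one can list admissible layouts of $B$ such that the profile of every admissible layout is $(1+\eta)$-close to a listed one.*

*Proof.* Let $\beta:=1+\eta/(2N)$. Divide the nonnegative integers into the classes $\{0\}$ and $[\beta^i,\beta^{i+1})$, $i\ge0$. To *trim* a list, keep one layout for each combination of classes of the six entries. All entries have polynomial encoding length, so a trimmed list has polynomial size.

We compute lists for the branches contained in $B$ in order of increasing size. Consider a branch with top $w$. A spanning tree of a cactus omits one edge from each cycle, and these choices are independent. A bridge at $w$ leads to one child branch. A cycle through $w$ leads to one or two child branches once its omitted edge is chosen. Each child either is a hole, or has a layout of its own whose core is attached by the entering edge. Profiles add up under these operations.

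Start with the core $\{w\}$ and process the bridges and cycles at $w$ one at a time. In each step, combine the current list with all choices of the omitted edge and all options for the children. The options for a child are to be a hole, if this is admissible, or to use one of its listed layouts. Then trim.

By induction, an admissible partial layout on $c$ nodes has a $\beta^c$-close representative. Indeed, it is combined from parts with fewer than $c$ nodes, addition preserves closeness, and trimming costs one factor $\beta$. Finally, $\beta^N\le1+\eta$. ∎

**Algorithm 1.** Process the branches $B$ in order of increasing size.

1. For each guess, compute the list of Lemma 7.5.
2. For each listed layout and each node $v\in B$, form a candidate. It consists of the edges of the core, the sets $F_{B'}$ of the holes, and a shortest path in $G[B]$ from the core to $v$. The path is empty if $v$ lies in the core.
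3. Let $F_B$ be a candidate of minimum loss in $G[B]$.

Return $F_{V(G)}$.

There are polynomially many guesses for fixed $k$, so the algorithm runs in polynomial time.

**Lemma 7.6.** *Consider any layout of $B$. Let $s_*$ be the cost of its core and $\Sigma_*$ the sum of $\lambda_{B'}$ over its holes. Let $h$ be the $(k+1)$-st largest depth of a hole, or zero if there are at most $k$ holes. Then*
$$\lambda_B\le(1+2\eta)(s_*+\Sigma_*)+h.$$

*Proof.* We mark the data of the given layout with a star. Let $\mathcal G$ consist of its $k$ deepest holes, or of all holes if there are fewer. The layout is admissible for $(\mathcal G,h)$. Take a listed layout with a $(1+\eta)$-close profile, and let $K$ be its core.

The third and fourth entries of a profile are integers of size at most $2N<1/\eta$, so they agree exactly. Hence $J=J_*$, and both layouts have all members of $\mathcal G$ as holes. With $\theta:=\eta(s_*+\Sigma_*)$, closeness also gives
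$$g(K)\le s_*+\theta,\qquad|\Sigma-\Sigma_*|\le\theta,\qquad P^\pm-P_*^\pm\le\eta P^\pm.$$

Give the core $K_*$ the budget $s_*$ and a target $j$ for which its reserves $R_*^\pm$ are nonnegative. Give $K$ the budget $s_*+\theta$ and the same target. In each layout, core and holes partition $B$. Applying (6) to the holes therefore shows that the reserves of $K$ are
$$R^\pm=R_*^\pm+\theta+(\Sigma-\Sigma_*)-(P^\pm-P_*^\pm)\ \ge\ -\eta P^\pm.$$

If both are nonnegative, the candidate with the empty path has loss at most $s_*+\theta+\Sigma$.

Otherwise exactly one is negative, say $R^+$; the other case is symmetric. Then $P^+>0$. Some component in a hole outside $\mathcal G$ has upper reserve at least $P^+/N\ge\eta P^+$. Choose $v$ in this component. The path to $v$ has length at most $h$. It joins $K$ with this component and possibly with others, all of which have nonnegative reserves. So both reserves of the union are nonnegative, and the candidate has loss at most $s_*+\theta+\Sigma+h$.

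In both cases, $\lambda_B\le s_*+\Sigma_*+2\theta+h$. ∎

*Proof of Proposition 7.4.* Extend a forest of minimum loss to a spanning tree $S$, rooted at the base. Each component of the forest, together with everything below it in $S$, forms a branch $B$. The component is the core of a layout of $B$, whose holes are again branches of this kind. Let $h_B$ be the number from Lemma 7.6 for this layout. The branches are nested at most $N$ deep, so
$$\lambda_{V(G)}\le(1+2\eta)^N\Big(\lambda^*(G)+\sum_Bh_B\Big).$$
Since $(1+2\eta)^N\le1+1/k$, it remains to show $k\sum_Bh_B\le\Lambda$.

Define the *height* $y_B$ like the depth, but with distances in $S[B]$. It is at least the depth. Let $m_B$ be the largest height of a hole of $B$, or zero if there is none. If $h_B>0$, at least $k+1$ holes have height at least $h_B$. Therefore
$$kh_B\le\sum_{B'\text{ hole of }B}y_{B'}-m_B.$$
Each branch is a hole at most once, so summing gives $k\sum_Bh_B\le\sum_B(y_B-m_B)$. The difference $y_B-m_B$ is at most the total length of the core and the entering edge of $B$. These edge sets are pairwise disjoint, so the sum is at most $\Lambda$. ∎

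*Proof of Theorem 7.1.* Take $X$ and $H'$ from Lemma 7.3, and compute an edge set $Y$ of $H'$ by Proposition 7.4. We have $\lambda^*(H')\le\lambda^*(H)\le\lambda_H([n])=\Lambda$. By Lemma 5.2,
$$\lambda_H(X\cup Y)\le\frac\Lambda2+\Big(1+\frac1k\Big)\Big(\lambda^*(H)+\frac\Lambda k\Big)\le\lambda^*(H)+\Big(\frac12+\frac3k\Big)\Lambda.$$
The claim follows from Lemma 5.5, Theorem 5.4, and (1). ∎

## 8 Hardness of PESP-Energy

### 8.1 A Reduction from Vertex Cover

**Lemma 8.1.** *Let $G$ be a simple graph with $m\ge1$ edges and minimum vertex cover size $\tau$. In polynomial time, one can construct an instance with $n=t^*=4m+1$, $T=n^2$, and fixed waiting times such that*
$$\mathrm{OPT}=\binom{n+1}2-(1+m+\tau).$$
*A solution with overlap at least $\mathrm{OPT}-\Delta$ yields in polynomial time a vertex cover of size at most $\tau+\Delta$.*

*Proof.* Let $e_j=\{v_j,v_j'\}$, $j\in[m]$, be the edges of $G$, and let $z$ be a new symbol. Consider the word
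$$z\ v_1\ e_1\ v_1'\ \ z\ v_2\ e_2\ v_2'\ \ \cdots\ \ z\ v_m\ e_m\ v_m'\ \ z$$
of length $n$, where equal vertices are equal letters. We call $z,e_1,\dots,e_m$ *terminals*. For a position $i$, let $\nu(i)$ be the cyclically next position with the same letter, with $\nu(i)=i$ if the letter occurs only once. Let $c_i:=1$ if $i$ is the first occurrence of a terminal, and $c_i:=0$ otherwise. Define line $i$ by
$$t_i^{\rm br}:=i,\qquad t_i^{\rm ac}:=\nu(i),\qquad l_i=u_i:=(nc_i-i)\bmod T.$$
This is a valid instance because $2n<n^2$.

As $\nu$ is a permutation, $\rho_i=\mu_i=i$. So all edges of the gap graph have length one, and $W=\binom{n+1}2$. The non-root nodes are the cycles of $\nu$, that is, the letters. Edge $1$ joins $r$ and $z$, and the other edges join consecutive letters of the word.

The label of a letter is a single number. It is congruent to $n$ modulo $T$ for a terminal, and to $0$ otherwise. There are fewer than $n$ terminals. Hence a node set $K$ with $r\notin K$ has $\delta(K)\ge n$ if it contains a terminal, and $\delta(K)=0$ otherwise.

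Given a minimum vertex cover, join $z$ to $r$, each cover vertex to $z$, and each $e_j$ to one of its ends in the cover. This tree has loss $1+\tau+m$.

Conversely, every edge set $F$ yields a vertex cover of size at most $\lambda_H(F)-1-m$. If a terminal lies outside the component of $r$, then $\lambda_H(F)\ge n$, and we take one end of each edge. Otherwise the vertices of $G$ in the component of $r$ form a cover, since $e_j$ is adjacent only to $v_j$ and $v_j'$. If there are $p$ of them, the component has $2+m+p$ nodes, so $\lambda_H(F)\ge1+m+p$.

Both claims now follow from Theorem 5.4 and Lemma 5.6. ∎

### 8.2 Lower Bounds

Chlebík and Chlebíková [CC06] proved that Maximum 4-Dimensional Matching is NP-hard to approximate within the factor $48/47$, even if each element occurs in exactly two tuples.

**Theorem 8.2.** *PESP-Energy on complete one-station networks is strongly NP-hard. Attaining overlap at least $\mathrm{OPT}-t^*/2000$ is NP-hard, even for fixed waiting times and $T=n^2$.*

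*Proof.* The first claim is immediate from Lemma 8.1. For the second, take an instance as in [CC06] with $q$ tuples, and let $G$ be their intersection graph. Its maximum degree is at most $4$. So it has $m\le2q$ edges, and its independence number $\alpha$ is at least $q/5$. Lemma 8.1 gives an instance with $t^*\le8q+1\le41\alpha$. Additive error $t^*/2000$ yields a vertex cover whose complement consists of at least $\alpha-41\alpha/2000>47\alpha/48$ disjoint tuples. ∎

*Remark.* Both hardness claims persist if all waiting times are zero, with a different polynomially bounded period. In Lemma 8.1, take a prime $T\in[n^2,2n^2]$. For each letter, with first position $p$, add fewer than $T$ lines whose two phase times equal $p$. Choose their number so that the braking times of the letter sum to the required residue, $n$ or $0$. The additional edges of the gap graph have length zero. Contracting them preserves the minimum loss by Lemma 5.2 and restores the graph above, with these residues as labels modulo $T$.

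The Gap Exponential Time Hypothesis (Gap-ETH) [Din16, MR17] asserts that there are constants $\beta,\gamma>0$ with the following property. No algorithm with running time $O(2^{\beta q})$ distinguishes satisfiable 3-CNF formulas with $q$ clauses from those in which every assignment violates more than $\gamma q$ clauses.

**Theorem 8.3.** *Under Gap-ETH, no algorithm attains overlap at least $(1-\varepsilon)\mathrm{OPT}$ in time $2^{o(1/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* Suppose that such an algorithm exists, and fix an integer $D\ge6/\beta$. In a formula with $q$ clauses, at most $3q/D\le\beta q/2$ variables occur more than $D$ times. Enumerate their assignments. For each, delete the satisfied clauses and the false literals.

Let $G$ have one vertex per remaining literal occurrence, where two vertices are adjacent if they share a clause or are complementary. Its independence number is the maximum number of remaining clauses that can be satisfied together. It has at most $3q$ vertices and degrees at most $D+2$.

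If $G$ has no edges, we know a maximum independent set. Otherwise Lemma 8.1 gives an instance with $n\le cq$ lines, where $c:=6D+13$. Hence $\mathrm{OPT}\le c^2q^2$. For $\varepsilon:=\gamma/(c^2q)$, the algorithm has additive error at most $\gamma q$. We obtain an independent set within $\gamma q$ of the maximum, and from it a truth assignment.

If the formula is satisfiable, one of these assignments violates at most $\gamma q$ clauses. The total time is $2^{\beta q/2+o(q)}$, which contradicts Gap-ETH. ∎

## 9 Conclusion and Outlook

PESP-Energy on a complete one-station network is equivalent to a forest problem on its gap graph. This shows that the last open case in the classification of [RJLS26] is strongly NP-hard, and it yields an approximation scheme whose exponent has the optimal order under Gap-ETH.

Unless P = NP, the infimum of the constants $c$ for which additive error $c\,t^*$ is attainable in polynomial time lies between $1/2000$ and $1/2$. We have not determined it. Our algorithms also rely on all energy arcs being present and do not account for travel time. Whether the gap graph helps with the bicriteria problem remains open.
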